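# A First-Moment Proof That the Repulsive Force of SVGD Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) relies on a repulsive force to keep its particles apart. Zhuo et al. (2018) proved that this force fades in high dimensions. For samples from a bounded distribution on $\mathbb R^D$ whose conditional variances are bounded below, it is at most $2/(eD^\alpha)$ with high probability, for any $\alpha\in(0,1)$ and all large $D$. Their proof combines martingale concentration with sub-Gaussian tail estimates. We prove the same statement by taking the expectation of one telescoping sum. The proof is a few lines long and uses no concentration inequality. It also applies under a weaker assumption on the conditional variances.

## 1. Introduction

SVGD (Liu & Wang, 2016) approximates a target distribution by a set of interacting particles. Each particle is pulled towards regions of high density and pushed away from the other particles. In high dimensions the particles often end up too close together, and the variance of the target is underestimated.

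Zhuo et al. (2018) linked this behavior to a decay of the repulsive force with the dimension, which led them to propose Message Passing SVGD. Their main theorem on the decay is their Proposition 2. It allows the coordinates of a particle to be dependent, and they handle the dependence with the Azuma–Hoeffding inequality. Does the theorem need concentration of measure at all?

We show that it does not. The theorem only requires a squared distance of mean order $D$ to exceed a level of order $D^\alpha$. Add up the squared distance one coordinate at a time, and stop on passing that level. The total is $O(D^\alpha)$, and every step contributes at least a constant on average. So the summation can only rarely run through all $D$ coordinates.

**Related work** The simplest earlier proof we know of is the original one (Zhuo et al., 2018, Appendix A.4). It bounds the force by the ratio $\|\mathbf x-\mathbf y\|_\infty/\|\mathbf x-\mathbf y\|_2^2$ and splits the bad event at a random threshold. For the denominator, it constructs a centered martingale and applies the inequality of Azuma (1967). For the numerator, it applies Hoeffding's lemma and a Chernoff bound to each coordinate. The two tails are then merged.

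We keep two ideas from that proof: maximizing over the bandwidth, and taking a union bound over the samples. The numerator estimate can be dropped at once, because the support is bounded. Our main simplification concerns the denominator, which is where the dependence matters. We do not center the sum or estimate its fluctuations, by either exponential or second moments.

The device we use instead is classical. It is the computation behind Wald's identity (Wald, 1944) and the additive drift theorem (He & Yao, 2001). See in particular the proof of Theorem 1 in Lengler (2018), attributed there to Lengler and Steger. Our contribution is the observation that it suffices here. The optional refinement in Section 4.2 is the standard exponential-moment argument for bounded dependent variables, as in Freedman (1973).

Later studies of variance collapse pursue other goals. Ba et al. (2022) compute the equilibrium variance for Gaussian targets under a near-orthogonality assumption. Zhou & Qiu (2023) bound the spread of converged particles, and MacDonald et al. (2025) analyze a variant of SVGD with two kernels.

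## 2. Preliminaries

Let $\mathbf x^{(1)},\dots,\mathbf x^{(M)}\in\mathbb R^D$ be particles with empirical distribution $\hat q_M$. Given a target density $p$ and a kernel $k$, SVGD moves a point $\mathbf x$ in the direction

$$
\mathbb E_{\mathbf y\sim\hat q_M}\big[k(\mathbf x,\mathbf y)\nabla_{\mathbf y}\log p(\mathbf y)\big]+\mathbb E_{\mathbf y\sim\hat q_M}\big[\nabla_{\mathbf y}k(\mathbf x,\mathbf y)\big].
$$

The second term is the *repulsive force*. For the RBF kernel $k(\mathbf x,\mathbf y)=\exp(-\|\mathbf x-\mathbf y\|_2^2/(2h))$ with bandwidth $h>0$, it equals

$$
\mathbf R_h(\mathbf x;\hat q_M)=\frac1M\sum_{i=1}^M\exp\Big(-\frac{\|\mathbf x-\mathbf x^{(i)}\|_2^2}{2h}\Big)\frac{\mathbf x-\mathbf x^{(i)}}{h}. \tag{1}
$$

We call the particles *samples of $q$* if each has law $q$. They need not be independent. As in Zhuo et al. (2018), the point $\mathbf x$ is fixed and probabilities refer to the samples. We write $\mathbf y_{<d}=(y_1,\dots,y_{d-1})$.

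## 3. Bounding the Repulsive Force by First Moments

Suppose that $\mathbf x$ and the particles lie in $[-C,C]^D$. Distant particles exert little force, whatever the bandwidth. Specifically, if $\|\mathbf x-\mathbf x^{(i)}\|_2^2>t>0$ for every $i$, then

$$
\sup_{h>0}\|\mathbf R_h(\mathbf x;\hat q_M)\|_\infty\le\frac{4C}{et}. \tag{2}
$$

Nearby particles are rare. If the conditional variances $\mathrm{Var}(y_d\mid\mathbf y_{<d})$ of a sample $\mathbf y$ are at least $C_0$, then stopping the sum of squares at level $t$ gives

$$
P\big(\|\mathbf x-\mathbf y\|_2^2\le t\big)\le\frac{t+4C^2}{C_0D}. \tag{3}
$$

Setting $t=2CD^\alpha$ yields the theorem. The complete proof, including both inequalities, is in Appendix A.

**Proposition 1** (Proposition 2 of Zhuo et al., 2018). *Let $C,C_0>0$, and let $q$ be a distribution on $\mathbb R^D$ under which, almost surely,*

$$
\|\mathbf y\|_\infty\le C\qquad\text{and}\qquad\mathrm{Var}(y_d\mid\mathbf y_{<d})\ge C_0\quad(1\le d\le D).
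$$

*Let $\hat q_M$ be the empirical distribution of $M$ samples of $q$. Fix $\mathbf x$ with $\|\mathbf x\|_\infty\le C$, and fix $\alpha,\delta\in(0,1)$. If*

$$
D>D_0:=\Big(\frac{2C(1+2C)M}{C_0\,\delta}\Big)^{1/(1-\alpha)},
$$

*then with probability at least $1-\delta$,*

$$
\sup_{h>0}\|\mathbf R_h(\mathbf x;\hat q_M)\|_\infty\le\frac{2}{eD^\alpha}. \tag{4}
$$

The hypotheses, the range of $\alpha$ and the constant $2/e$ are those of the original. The supremum over $h$ covers bandwidths computed from the particles, such as the median heuristic.

The original statement asserts only that some $D_0$ exists. Its proof gives a threshold that depends on $M/\delta$ through a logarithm, whereas the threshold above is polynomial. Section 4.2 recovers the logarithm by a separate short argument.

## 4. Weaker Assumptions and Sharper Bounds

Proposition 1 does not depend on anything in this section. The proofs are in Appendix B.

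### 4.1. A Condition on the Total Conditional Variance

Zhuo et al. (2018) point out that their variance assumption is strong and suggest that it could be relaxed. Our argument needs only the sum

$$
V=\sum_{d=1}^D\mathrm{Var}(y_d\mid\mathbf y_{<d}),
$$

which is a random variable in general.

**Proposition 2.** *Suppose that $q$ is supported on $[-C,C]^D$, that $\|\mathbf x\|_\infty\le C$, and that the particles are samples of $q$. For all $t,v>0$, Eq. (2) fails with probability at most*

$$
M\Big(P(V<v)+\frac{t+4C^2}{v}\Big).
$$

*In particular, fix $C$, $M$ and $\alpha,\delta\in(0,1)$. If $V/D^\alpha\to\infty$ in probability as $D\to\infty$, then Eq. (4) holds with probability at least $1-\delta$ for all large $D$.*

This allows all but a vanishing fraction of the coordinates to be deterministic functions of earlier ones.

### 4.2. The Threshold and the Rate

Replacing the stopped sum by a product gives an exponentially small failure probability.

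**Proposition 3.** *Under the assumptions of Proposition 1 on $q$, $\hat q_M$ and $\mathbf x$, for every $D\ge1$,*

$$
P\Big(\sup_{h>0}\|\mathbf R_h(\mathbf x;\hat q_M)\|_\infty>\frac{16C}{eC_0D}\Big)\le M\exp\Big(-\frac{C_0D}{16C^2}\Big).
$$

*Hence Proposition 1 also holds with*

$$
D_0=\max\Big\{\Big(\frac{8C}{C_0}\Big)^{1/(1-\alpha)},\ \frac{16C^2}{C_0}\log\frac M\delta\Big\}.
$$

The order $1/D$ is optimal. Take $q$ uniform on $[0,C]^D$, $\mathbf x=(-C,\dots,-C)$ and $h=2C^2D$. Every exponential in Eq. (1) is then at least $1/e$, and every coordinate of $\mathbf x-\mathbf x^{(i)}$ is at most $-C$. Thus $\|\mathbf R_h(\mathbf x;\hat q_M)\|_\infty\ge1/(2eCD)$. For $C<1/4$, this also shows that Eq. (4) fails at $\alpha=1$.

## 5. Conclusions and Future Work

The decay of the repulsive force follows from a first-moment bound on a stopped sum and the inequality $ue^{-u}\le1/e$. Like the original theorem, our results assume conditions on the law of the particles. We do not address whether the SVGD iteration preserves those conditions. Proposition 2 suggests approaching that question by tracking the single quantity $V$ along the iteration.

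## References

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

Ba, J., Erdogdu, M. A., Ghassemi, M., Sun, S., Suzuki, T., Wu, D., and Zhang, T. Understanding the variance collapse of SVGD in high dimensions. In *ICLR*, 2022.

Freedman, D. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1(6):910–925, 1973.

He, J. and Yao, X. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1):57–85, 2001.

Lengler, J. Drift analysis. arXiv:1712.00964, version of June 2018.

Liu, Q. and Wang, D. Stein variational gradient descent: A general purpose Bayesian inference algorithm. In *NIPS*, 2016.

MacDonald, A., Sisson, S. A., and Pathiraja, S. Convergence aspects of hybrid kernel SVGD. *Transactions on Machine Learning Research*, 2025.

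Wald, A. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15(3):283–296, 1944.

Zhou, J. and Qiu, Y. Augmented message passing Stein variational gradient descent. arXiv:2305.10636, 2023.

Zhuo, J., Liu, C., Shi, J., Zhu, J., Chen, N., and Zhang, B. Message passing Stein variational gradient descent. In *ICML*, 2018. arXiv:1711.04425.

## A. Detailed Proof for Section 3

**Proof of Proposition 1.** Let $\mathbf y\sim q$ and $t>0$. Put $S_d=\sum_{j\le d}(x_j-y_j)^2$, with $S_0=0$. Each increment $S_d-S_{d-1}$ lies in $[0,4C^2]$, and its conditional mean given $\mathbf y_{<d}$ is at least $\mathrm{Var}(y_d\mid\mathbf y_{<d})\ge C_0$. Therefore

$$
C_0D\,P(S_D\le t)\ \le\ \sum_{d=1}^DC_0\,P(S_{d-1}\le t)\ \le\ \mathbb E\sum_{d=1}^D(S_d-S_{d-1})\,\mathbf 1\{S_{d-1}\le t\}\ \le\ t+4C^2. \tag{5}
$$

The first step uses $S_{d-1}\le S_D$. The second conditions on $\mathbf y_{<d}$, which determines $S_{d-1}$. In the third, the sum telescopes to $S_n\le S_{n-1}+4C^2$, where $n\le D$ is the last index with $S_{n-1}\le t$. This proves Eq. (3).

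If $\|\mathbf x-\mathbf x^{(i)}\|_2^2>t$ for every $i$, then Eq. (1) and $ue^{-u}\le1/e$ give, for every $h>0$,

$$
\|\mathbf R_h(\mathbf x;\hat q_M)\|_\infty\le\frac{2C}{h}\,e^{-t/(2h)}=\frac{4C}{t}\cdot\frac{t}{2h}\,e^{-t/(2h)}\le\frac{4C}{et}.
$$

This proves Eq. (2), which is Eq. (4) when $t=2CD^\alpha$. By a union bound over the samples, Eq. (4) fails with probability at most

$$
M\,\frac{2CD^\alpha+4C^2}{C_0D}\le\frac{2C(1+2C)M}{C_0D^{1-\alpha}}<\delta\qquad\text{for }D>D_0.\qquad\blacksquare
$$

## B. Detailed Proofs for Section 4

We keep the notation $S_d$ of Appendix A.

### B.1. Proof of Proposition 2

In Eq. (5), retain each conditional variance instead of replacing it by $C_0$:

$$
v\,P(S_D\le t,\ V\ge v)\le\mathbb E\big[V\,\mathbf 1\{S_D\le t\}\big]\le\mathbb E\sum_{d=1}^D\mathrm{Var}(y_d\mid\mathbf y_{<d})\,\mathbf 1\{S_{d-1}\le t\}\le t+4C^2.
$$

Thus $P(S_D\le t)\le P(V<v)+(t+4C^2)/v$. A union bound over the samples gives the first claim.

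For the second claim, take $t=2CD^\alpha$ and $v=4C(1+2C)MD^\alpha/\delta$. Then $M(t+4C^2)/v\le\delta/2$, and $M\,P(V<v)\to0$ by assumption. $\blacksquare$

### B.2. Proof of Proposition 3

By convexity, $2^{-u}\le1-u/2$ for $u\in[0,1]$. Hence

$$
\mathbb E\big[2^{-(x_d-y_d)^2/(4C^2)}\,\big|\,\mathbf y_{<d}\big]\le1-\frac{C_0}{8C^2}\le e^{-C_0/(8C^2)}.
$$

Applying this for $d=D,\dots,1$ in turn gives $\mathbb E\big[2^{-S_D/(4C^2)}\big]\le e^{-C_0D/(8C^2)}$. By Markov's inequality,

$$
P(S_D\le C_0D/4)\le2^{C_0D/(16C^2)}\,e^{-C_0D/(8C^2)}\le e^{-C_0D/(16C^2)}.
$$

A union bound over the samples and Eq. (2) with $t=C_0D/4$ give the tail bound. For $D>D_0$, the first term in the definition of $D_0$ ensures that $16C/(eC_0D)\le2/(eD^\alpha)$. The second ensures that the failure probability is at most $\delta$. $\blacksquare$
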